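# No Polynomial-Time Bi-criteria Approximation for Projective Clustering, Even with Larger Flats

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projective clustering asks for $k$ flats of dimension $j$ that best fit $n$ points in $\mathbb R^d$. Feldman, Fiat, Segev and Sharir gave a bi-criteria approximation whose running time is linear in $nd$ and polynomial in $k$, but exponential in $j$. We show that no nontrivial bi-criteria approximation is polynomial in $j$ as well. For every $\varepsilon>0$ it is NP-hard, under randomized reductions, to distinguish $n$ points that lie on $n^\varepsilon$ hyperplanes from $n$ points in general position, in dimension $d\le n^\varepsilon$.

Our main result keeps this gap when the hidden flats are much smaller than the ambient space. Unless NP has randomized quasi-polynomial algorithms, no finite approximation factor can be achieved in polynomial time, even using $n^{1-\varepsilon}$ flats, each of dimension $j\cdot 2^{(\log n)^{1-\varepsilon}}$. Both results hold for the median, mean and center objectives, and for recovering a single flat in the presence of outliers.

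**Keywords:** projective clustering, bi-criteria approximation, robust subspace recovery, general position, hardness of approximation

## 1. INTRODUCTION

Let $P$ be a set of $n$ points in $\mathbb R^d$. The cost of a set of flats is the sum, the sum of squares, or the maximum of the distances from the points to their nearest flats. Minimizing it over sets of $k$ flats of dimension $j$ is the *projective clustering* problem, in its median, mean or center version.

Deciding whether the optimum is zero is NP-hard already for lines in the plane [18], so an approximation algorithm must be allowed more flats or larger ones. Call a set of at most $\alpha$ flats of dimension at most $J$ an *$(\alpha,\beta,J)$-approximation* if its cost is at most $\beta$ times that of the best $k$ flats of dimension $j$. The case $J=j$ is the bi-criteria approximation of Feldman, Fiat, Segev and Sharir [6]. Such approximations are the first step of many coreset constructions [7].

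Table 1 shows what is available. The algorithms of [6, 7] are exponential in $j$. In polynomial time one can pass a flat through every $j+1$ points, or fit one flat large enough to contain all $k$ optimal flats (see [4] for objectives other than the mean). Neither option does any clustering. This leaves the question whether, say, $\mathrm{poly}(j,k,\log n)$ flats of dimension $j\cdot\mathrm{polylog}\,n$ can be found in polynomial time.

| $\alpha$ | $J$ | $\beta$ | Time | Ref. |
|---|---|---|---|---|
| $\log n\cdot(jk\log\log n)^{O(j)}$ | $j$ | $2^{O(j)}$ | $dn(jk)^{O(j)}$ | [6] |
| $\log n\cdot k^{\mathrm{poly}(j,1/\varepsilon)}$ | $j$ | $1+\varepsilon$ | exponential in $j$ | [7] |
| $\lceil n/(j+1)\rceil$ | $j$ | $0$ | polynomial | trivial |
| $1$ | $k(j+1)-1$ | $1$ (mean) | polynomial | SVD |

**Table 1:** Approximations with more or larger flats.

We answer the question negatively, in a much stronger form (Table 2). In our instances, either $k\le n^\varepsilon$ flats of dimension $j$ cover $P$, or $P$ is in *general position*, meaning that no hyperplane contains $d+1$ of its points.

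| Setting | Excluded $\alpha$ | Excluded $J$ | Hardness | Ref. |
|---|---|---|---|---|
| $j=1$, $d=2$ | $k$ | $j$ | NP-hard | [18] |
| $j=1$, $d=2$ | $O(k)$ | $j$ | NP-hard | [21] |
| $j$ in the input | $(djk)^{O(1)}n^{1-\varepsilon}$ | $j$ | NP-hard | $\star$ |
| $j$ in the input | $(djk)^{O(1)}n^{1-\varepsilon}$ | $j\cdot2^{(\log n)^{1-\varepsilon}}$ | quasi-NP-hard | $\star$ |

**Table 2:** Lower bounds, valid for every finite $\beta$. Rows marked $\star$ are proved here, by randomized reductions.

The exact problem is studied in [3]. The work closest to ours concerns finding one flat with many points.

- Khachiyan [10] proved that testing general position is NP-hard.
- Feige and Reichman [5] proved a gap of $n^{1-\varepsilon}$ for satisfying as many inhomogeneous linear equations as possible. That problem concerns only non-vertical hyperplanes and does not ask for a cover.
- Hardt and Moitra [8] located the threshold of inliers at which subspace recovery becomes hard, assuming the Small Set Expansion hypothesis.
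- Results on dense subgraphs and bipartite expansion [11, 12, 17] can be read as gaps for coordinate subspaces. Those gaps are constant or $n^{o(1)}$, and they assume that NP has no subexponential algorithms.

We know of no earlier polynomial gap in the number of flats that survives a constant-factor increase in their dimension under an assumption on NP alone.

### 1.1 Some implications of the lower bound

The following are consequences of Theorem 2.1 below.

**COROLLARY 1.1.** *Fix $a\ge1$, $0<\varepsilon_0<1$, and one of the three objectives. Let $\alpha=(djk)^an^{1-\varepsilon_0}$, and let $\beta$ be any finite function of the input.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm computes an $(\alpha,\beta,j)$-approximation.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$, no such algorithm computes an $(\alpha,\beta,\,j\,2^{(\log n)^{1-\varepsilon_0}})$-approximation.*

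PROOF. Apply Theorem 2.1 with $\varepsilon<\varepsilon_0/(3a+1)$. If the optimum is zero, the flats returned must cover $P$. If $P$ is in general position they cannot, because they have dimension less than $d$ and so contain at most $\alpha d<n$ points in total. □

Thus the third row of Table 1 is optimal up to a factor $n^\varepsilon$, and covering points by hyperplanes is hard to approximate within $n^{1-\varepsilon}$. Under the randomized Exponential Time Hypothesis, part 1 also excludes running time $2^{j^\delta}\mathrm{poly}(n)$ for some $\delta=\delta(a,\varepsilon_0)>0$. In this sense the exponential dependence on $j$ in [6] is necessary.

The theorem also applies to robust subspace recovery. Suppose that some $j$-flat contains $n^{1-\varepsilon}$ of the points, and that $d/j>2^{(\log n)^{1-\varepsilon}}$. It is still quasi-NP-hard to find even $d+1$ points on a common hyperplane.

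Our instances have growing $j$ and $k$, so the results say nothing about fixed $j$ or fixed $k$. Dimension factors $J/j$ between our bound and the trivial bound of about $k$ remain open.

## 2. RESULTS

### 2.1 Informal overview

We construct a family of linear subspaces of a space $V$, and draw points from them only at the end. If a given formula is satisfiable, one proper subspace of $V$ contains a $1/K$ fraction of the family. If it is not, no hyperplane contains more than a $K^{-C}$ fraction, where $C$ is a large constant.

- **Hyperplanes.** Write the formula as homogeneous equations, and let $V$ be a space of forms. A member of the family consists of the consequences of the equations and of one random linear form with small coefficients. A hyperplane containing many members must come from a space of bounded dimension, and in such a space a true solution can be found.

- **Smaller flats.** The $T$-th tensor power turns relative codimension $\gamma$ into a dimension ratio $e^{\gamma T}$, at size $(\dim V)^T$. Hyperplanes are useless here, since we need $1/\gamma$ to be polylogarithmic. So we encode the assignment by low-degree polynomials and run the first construction separately on every line. The solution can be rescaled from line to line, which gives the large codimension.

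- **Small numbers.** The random linear form must have few possible values, far fewer than the number of points on a line. We achieve this in a number ring of large degree, which has very many elements with small coordinates. All conditions are polynomial identities over $\mathbb Z$. They can therefore be reduced modulo a prime, where a low-degree test applies.

Several ingredients are borrowed. Obtaining true solutions from low-rank solutions of a linearized system is a known idea in PCP constructions; see [13]. Hardness gaps are converted into linear tests with short answers in [2]. Homogeneous algebraic constraints are combined with low-degree testing in [11], our summation operators are those of the sum-check protocol [15], and product amplifications related to ours appear in [5, 12]. The new part is the construction with polylogarithmic $1/\gamma$ over the rationals.

### 2.2 The Reduction

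**Notation.** We write $[R]=\{1,\dots,R\}$, and logarithms are to base 2. We reduce from positive 1-in-3-SAT [20]. An instance $\varphi$ has at most $N$ variables and $N$ clauses, each clause a set of three variables. It is *satisfiable* if the variables can be given values $\pm1$ so that every clause sums to $1$. We assume throughout that $N$ is large in terms of the fixed constants.

**Gadgets.** A *$(\gamma,K,C)$-gadget* for $\varphi$, with $K\ge N$ an integer, is a rational vector space $V$ with a finite family of subspaces $(S_\omega)_{\omega\in\Omega}$ such that the following hold.

- **(Y)** If $\varphi$ is satisfiable, there is a random subspace $U\subset V$, always of dimension at most $(1-\gamma)\dim V$, such that
$$\Pr[U\supseteq S_{\omega_1}+\dots+S_{\omega_s}]\ge K^{-s}$$
for all $s\geq1$ with $K^s\le2^N$ and all $\omega_1,\dots,\omega_s\in\Omega$.
- **(N)** If $\varphi$ is unsatisfiable, every hyperplane of $V$ contains $S_\omega$ for at most a $K^{-C}$ fraction of the $\omega\in\Omega$.

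To *sample* the gadget is to compute a basis of $S_\omega$ for a uniformly random $\omega$. Figure 1 gives the reduction.

> **Algorithm** HARD-POINTS$(\varphi,\varepsilon,T)$
>
> 1. Set $\kappa=\lceil3/\varepsilon\rceil$ and $C=2\kappa+3$. Take a $(\gamma,K,C)$-gadget for $\varphi$.
> 2. Define $d,j$ by $d+1=(\dim V)^T$ and $j+1=\lfloor(1-\gamma)^T(d+1)\rfloor$.
> 3. Let $s\ge2T$ be the least integer with $K^s\ge d+1$. Set $k=K^{3s}$ and $n=K^{\kappa s}$.
> 4. For each $i\in[n]$, let $S_i'$ and $S_i''$ each be the sum of $s$ independent samples of the gadget. Let $x_i$ be a combination of a basis of $(S_i'+S_i'')^{\otimes T}$, with independent uniform coefficients from $[4^n]$.
> 5. If two of the $x_i$ are linearly dependent, return $n$ collinear points of $\mathbb Q^d$.
> 6. Find a linear form $\lambda$ with coefficients $(1,t,\dots,t^d)$, $t\in[nd+1]$, that vanishes on no $x_i$. Return the points $x_i/\lambda(x_i)$ of $\{\lambda=1\}\cong\mathbb Q^d$.

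**Figure 1:** The reduction.

**THEOREM 2.1.** *For every fixed $0<\varepsilon<1$ there are two randomized reductions, each mapping $\varphi$ to integers $j,k$ and a set $P$ of $n$ points in $\mathbb Q^d$, with $k,d\le n^\varepsilon$, such that:*

- *if $\varphi$ is satisfiable, $P$ is covered by $k$ flats of dimension $j$;*
- *otherwise, with probability at least $3/4$, $P$ is in general position.*

*The first runs in polynomial time and has $j=d-1$. The second runs in time $2^{\mathrm{polylog}\,N}$ and has $d>j\cdot2^{(\log n)^{1-\varepsilon}}$.*

PROOF. The gadgets are supplied by the next theorem, which is proved in Section 3.

**THEOREM 2.2.** *For every fixed integer $C\ge1$, each instance $\varphi$ has*

*(a) a $(\gamma,K,C)$-gadget with $\gamma=1/\dim V$ and $K,\dim V\le\mathrm{poly}(N)$, which can be sampled in polynomial time;*

*(b) a $(\gamma,K,C)$-gadget with $1/\gamma,\ \log K,\ \log\dim V\le\mathrm{polylog}\,N$, which can be sampled in time $2^{\mathrm{polylog}\,N}$.*

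*Parameters.* Step 3 gives $k,d\le n^\varepsilon$. For the first reduction use gadget (a) and $T=1$. Then $s=O(1)$, $n=\mathrm{poly}(N)$ and $j=d-1$.

For the second use gadget (b). There is a constant $a$, independent of $T$, with $1/\gamma\le(\log N)^a$ and $\log n\le T(\log N)^a$. Choose the least $T$ with $T^\varepsilon>(\log N)^{2a}$. Then $\gamma T>(\log n)^{1-\varepsilon}$, and so
$$\frac dj\ge\frac{d+1}{j+1}\ge e^{\gamma T}>2^{(\log n)^{1-\varepsilon}}.$$
In both cases the running time is as claimed and $K^{2s}\le2^N$.

*The satisfiable case.* Take $k$ independent copies of $U$. By (Y), the probability that none of them contains $S_i'+S_i''$ is at most $\exp(-kK^{-2s})=\exp(-K^s)<1/n$. So some choice of $k$ subspaces serves every $i$. Their $T$-th tensor powers have dimension at most $j+1$ and together contain all the $x_i$. They meet $\{\lambda=1\}$ in flats of dimension at most $j$, which cover $P$. The output of Step 5 is covered trivially.

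*The unsatisfiable case.* Call $S^{\otimes T}$ a *block*, where $S$ is a sum of $s$ independent samples. We claim that a fixed proper subspace of $V^{\otimes T}$ contains a random block with probability at most
$$\delta:=2^sK^{-Cs/2}\le K^{-s}/n. \tag{2.1}$$

Let $u$ be a nonzero $T$-linear form on $V$ that vanishes on this subspace. Reveal the samples one at a time. We maintain vectors $v_1,\dots,v_t$ from the revealed samples such that $u(v_1,\dots,v_t,\cdot,\dots,\cdot)\not\equiv0$, starting with $t=0$.

While $t<T$, the vectors that cannot serve as $v_{t+1}$ form a proper subspace of $V$. By (N), the next sample lies in that subspace with conditional probability at most $K^{-C}$. If it does not, we extend the sequence. If $t$ reaches $T$, then $u$ does not vanish on the block. Otherwise more than $s-T\ge s/2$ samples have failed, which has probability at most $2^sK^{-Cs/2}$. This proves the claim.

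Now fix $l\le d+1$ indices $i$, and reveal their $2l$ blocks $(S_i')^{\otimes T}$ and $(S_i'')^{\otimes T}$ in turn. If these span fewer than $l$ dimensions, then at least $l$ of them lie in the span of their predecessors, and that span is proper. By (2.1) this has probability at most $4^l\delta^l$. We have $\sum_{l\ge1}(4n\delta)^l\le1/8$. So with probability at least $7/8$, any $l\le d+1$ of the spaces $(S_i'+S_i'')^{\otimes T}$ span at least $l$ dimensions.

In that event, Rado's theorem [19] says that any $d+1$ of these spaces have linearly independent representatives. The determinant of the corresponding vectors $x_i$ is thus a nonzero polynomial of degree $d+1$ in the coefficients of Step 4. By the Schwartz–Zippel lemma, the probability that some such determinant vanishes is at most $2^n(d+1)/4^n\le1/8$. If none vanishes, $P$ is in general position. □

## 3. PROOF OF THEOREM 2.2

Lemmas 3.1 and 3.2 are elementary tools for (N) and (Y). They give part (a) directly, in Lemma 3.3. For part (b), Lemma 3.4 expresses $\varphi$ by differential equations that can be checked along lines. We then define the gadget and prove (Y) in Lemma 3.5. Lemma 3.6 shows that a hyperplane violating (N) gives solutions on half of all lines, and the final proof glues these together.

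Throughout, $c=2C$. We will use the following observation.

$(*)$ If more than an $R^{-c-1}$ fraction of $[R]^l$ lies in a subspace of $\mathbb Q^l$, then that subspace has codimension at most $c$.

Indeed, on a subspace of larger codimension, some $c+1$ coordinates are determined by the others.

**LEMMA 3.1** (Macaulay's bound [16]). *Let $I$ be an ideal generated by linear and quadratic forms over a field. Suppose that some of the linear generators define a subspace $\Lambda$ of dimension at most $c$. If $I$ does not contain every form of degree $c+1$, then the generators have a common nonzero root in the span of $\Lambda$ over the algebraic closure.*

PROOF. Pass to the algebraic closure and divide by the linear forms defining $\Lambda$. This leaves $c'\le c$ variables. If there is no nonzero root, then $c'$ generic quadratic forms of the ideal form a regular sequence. The quotient by them has Hilbert series $(1+t)^{c'}$, so it vanishes in degree $c+1$. □

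**LEMMA 3.2.** *Let $M\ge N$, $B\ge1$ and $K\ge4MB$. There is a random nonzero vector $z\in\mathbb Z^M$ with the following property. If $s\ge1$ and $K^s\le2^N$, then any $s$ linear forms with integer coefficients of absolute value at most $B$ all vanish at $z$ with probability at least $K^{-s}$.*

PROOF. Let $z',z''$ be independent and uniform in $\{0,1\}^M$, and let $z$ be $z'-z''$ conditioned on $z'\ne z''$. Each form takes at most $MB+1\le K/2$ values on $\{0,1\}^M$. By Cauchy–Schwarz, all $s$ forms agree on $z'$ and $z''$ with probability at least $(2/K)^s\ge2K^{-s}$. The event $z'=z''$ has probability $2^{-M}\le K^{-s}$. □

**LEMMA 3.3.** *Theorem 2.2(a) holds.*

PROOF. Consider the equations $w_i^2=w_0^2$ for $i\in[N]$, together with $w_i+w_{i'}+w_{i''}=w_0$ for each clause $\{i,i',i''\}$. They have a nonzero complex solution exactly when $\varphi$ is satisfiable. Take $N$ copies of this system in disjoint variables, and let $X$ be the vector of all $N(N+1)$ variables.

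Put $R=4N(N+1)$ and $K=R^2$. Let $V$ be the space of forms of degree $c+1$ in $X$. For $a\in[R]^{N(N+1)}$, let $S_a$ be the part of degree $c+1$ of the ideal generated by the equations and by $\langle a,X\rangle$.

For (Y), let $w$ be a $\pm1$ solution. Take $z$ from Lemma 3.2, with $M=N$ and $B=(N+1)R$. Let $U$ be the hyperplane of forms that vanish at $X^z=(z_1w,\dots,z_Nw)$. It contains $S_a$ whenever $\langle a,X^z\rangle=0$. This is a linear condition on $z$ with coefficients at most $B$, so Lemma 3.2 applies.

For (N), suppose that a hyperplane contains $S_a$ for more than a $K^{-C}=R^{-c}$ fraction of the $a$. By $(*)$, the corresponding forms $\langle a,X\rangle$ define a subspace of dimension at most $c$. The ideal generated by these forms and the equations has its part of degree $c+1$ inside the hyperplane. Lemma 3.1 gives a nonzero root, so one of the $N$ copies has a nonzero solution. □

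We turn to part (b). Put
$$\rho=\lceil\log N\rceil,\qquad r=3\rho,\qquad D=5\rho.$$
We consider systems of equations in unknown polynomials $G=(G_1,\dots,G_m)$, each of degree at most $D$ in variables $x=(x_1,\dots,x_r)$. Two kinds of equations are allowed.

- An *algebraic equation* is $\Phi(x,G)=0$, where $\Phi$ has integer coefficients, has degree at most $D$ in $x$, and is homogeneous of degree 1 or 2 in $G$.
- A *gradient equation* is $\nabla G_l=(G_{l_1},\dots,G_{l_r})$.

**LEMMA 3.4.** *In polynomial time one can construct such a system, with $m=O(\rho^3)$, satisfying the following.*

1. *If $\varphi$ is satisfiable, there is an injective linear map $z\mapsto G^z$ from $\mathbb Z^{2^\rho}$ to solutions with integer coefficients. When $z$ is a standard basis vector, the absolute values of the coefficients of each $G^z_l$ sum to at most $2^{\rho^5}$.*
2. *If $\varphi$ is unsatisfiable, the only solution over an algebraically closed field of characteristic greater than $D$ is zero.*

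PROOF. Split $x$ into three blocks $\xi,\eta,\zeta$ of $\rho$ variables each. Add unused variables and repeat clauses so that the variables of $\varphi$ are indexed by $\xi\in\{0,1\}^\rho$ and its clauses by $\eta\in\{0,1\}^\rho$. Let $\chi(\xi,\eta)$ be the multilinear polynomial that indicates whether variable $\xi$ occurs in clause $\eta$. Let $\mathrm{eq}(\xi,\eta)$ be the one that indicates $\xi=\eta$.

There are three primary unknowns $W,Q,H$. We impose:
$$\nabla_\eta W=\nabla_\eta Q=\nabla_\eta H=0,\qquad\nabla_\xi W=0, \tag{3.1}$$
$$HW=Q^2,\qquad(\partial_{\xi_i}H)^2=2H\,\partial_{\xi_i}^2H\quad(i\in[\rho]), \tag{3.2}$$
$$\sum_{\xi\in\{0,1\}^\rho}\mathrm{eq}\cdot(H-W)=0,\qquad\sum_{\xi\in\{0,1\}^\rho}\chi\cdot(3Q-W)=0. \tag{3.3}$$

To put these in the allowed form we introduce auxiliary unknowns. Each is defined from earlier unknowns, either by a gradient equation or as a linear combination with coefficients in $\mathbb Z[x]$. This handles (3.1) and (3.2) directly. For (3.3), Taylor's formula gives, for every $F$ of degree at most $D$,
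$$D!\,\big(F|_{\xi_i=0}+F|_{\xi_i=1}\big)=\sum_{t=0}^D\frac{D!}{t!}\big((-\xi_i)^t+(1-\xi_i)^t\big)\,\partial_{\xi_i}^tF.$$
Make each summand of (3.3) an unknown, apply this formula for $i=1,\dots,\rho$, and require the result to be zero. This expresses (3.3), multiplied by $(D!)^\rho$, using $O(\rho Dr)=O(\rho^3)$ unknowns.

*Part 1.* Let $Q^*(\xi)$ be the multilinear extension of a satisfying assignment. Let $Z(\zeta)$ be the multilinear polynomial with coefficient vector $z$. Then
$$W=Z,\qquad Q=ZQ^*,\qquad H=Z(Q^*)^2$$
satisfy (3.1) and (3.2), the latter because $Q^*$ is affine in each $\xi_i$. The sums in (3.3) are multilinear in $\eta$ and vanish at Boolean $\eta$, so they vanish identically.

All auxiliary unknowns are linear in $z$ and have degree at most $5\rho$. For a basis vector $z$, the primary unknowns have coefficient sums $2^{O(\rho)}$. Each of the $O(\rho^3)$ definitions increases the largest sum by a factor $2^{O(\rho\log\rho)}$, which gives the stated bound.

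*Part 2.* In a nonzero solution, $(W,Q,H)\ne0$, since these determine the rest. Fix a value of $\zeta$ at which the triple stays nonzero. By (3.1) and the assumption on the characteristic, $W$ is now a constant, and $Q,H$ depend only on $\xi$. By (3.3), $H=W$ on $\{0,1\}^\rho$.

If $W\ne0$, then $Q/W$ takes values $\pm1$ on $\{0,1\}^\rho$ by (3.2). By (3.3) these values satisfy every clause, a contradiction.

If $W=0$, then $Q=0$ and $H$ vanishes on $\{0,1\}^\rho$. Consider a nonzero univariate polynomial $h$ of degree $t\le D$ with $(h')^2=2hh''$. Comparing leading coefficients gives $t(t-2)=0$ in the field, so $t\le2$. Every root of $h$ is a multiple root, so $h$ cannot vanish at both $0$ and $1$. Applying this in the coordinates $\xi_1,\dots,\xi_\rho$ in turn shows that $H=0$, again a contradiction. □

**The gadget.** Let $L$ be the power of two in $[\rho^{10},2\rho^{10})$, and put
$$R=2^{\rho^6},\qquad K=R^2,\qquad\Delta=4rL(c+1)D.$$
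Choose a prime $q\equiv5\pmod8$ in $[4\Delta,8\Delta]$. Let
$$A=\mathbb Z[\theta]/(\theta^L-2),\qquad A_{\mathbb Q}=A\otimes\mathbb Q,\qquad\mathbb F=A/qA.$$
Since $q\equiv1\pmod4$ and $2$ is not a square modulo $q$, the polynomial $\theta^L-2$ is irreducible over $\mathbb F_q$ [14, Theorem 3.75]. So $\mathbb F$ is a field, with $q^L\ge2^{\rho^{10}}$ elements. *Coordinates* always refer to the basis $1,\theta,\dots,\theta^{L-1}$.

Let $y=(b,v)\in A_{\mathbb Q}^r\times A_{\mathbb Q}^r$ describe the line $t\mapsto b+tv$. We regard $y$ as $2rL$ rational variables. Let $g=(g_1,\dots,g_m)$ be a tuple of polynomials in $A_{\mathbb Q}[t]$ of degree at most $D$. We regard it as $m(D+1)L$ rational variables $X$.

Restrict the system of Lemma 3.4 to the line. An algebraic equation becomes $\Phi(b+tv,g(t))=0$, and a gradient equation becomes $g_l'(t)=\sum_iv_i\,g_{l_i}(t)$. Expanding in powers of $t$ and $\theta$ gives the *local equations* $E(y;X)=0$. Each is a linear or quadratic form in $X$ whose coefficients are integer polynomials in $y$.

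Let $\mathcal F$ be the space of forms of degree $c+1$ in $X$. Its dimension $\mu$ is polylogarithmic in $N$. Let $\mathcal N$ be the space of polynomial maps $y\mapsto u_y\in\mathcal F^*$ of degree at most $\Delta$, and put $V=\mathcal N^*$. Then
$$\dim V=\mu\binom{\Delta+2rL}{2rL}=2^{\mathrm{polylog}\,N}.$$

The set $\Omega$ consists of the pairs $\omega=(p,a)$, where $p\in A^r$ has all coordinates in $\{0,\dots,q-1\}$ and $a\in[R]^{mL}$. Say that $u\in\mathcal N$ *passes* $\omega$ if the following two conditions hold.

- **(T1)** $u_y\big(E(y;X)\,h(X)\big)=0$ identically in $y$, for every local equation $E$ and every monomial $h$ of complementary degree.
- **(T2)** $u_{(p-\tau v,\,v)}\big(\langle a,g(\tau)\rangle\,h(X)\big)=0$ identically in $v\in A_{\mathbb Q}^r$ and $\tau\in A_{\mathbb Q}$, for every monomial $h$ of degree $c$.

Here $\langle a,g(\tau)\rangle$ is the inner product of $a$ with the $mL$ coordinates of $g(\tau)$. It is a linear form in $X$.

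Comparing coefficients turns (T1) and (T2) into linear equations in $u$, that is, into elements of $V$. Let $S_\omega$ be their span. So the hyperplane of $V$ defined by $u\neq0$ contains $S_\omega$ exactly when $u$ passes $\omega$. All polynomials involved have polylogarithmic degree and polylogarithmically many variables. Hence the gadget can be sampled in time $2^{\mathrm{polylog}\,N}$.

**LEMMA 3.5.** *This gadget satisfies (Y) with $\gamma=1/(2\mu)$.*

PROOF. For $z\ne0$, let $X^z(y)$ be the coordinate vector of $t\mapsto G^z(b+tv)$. It is a nonzero polynomial map of degree at most $D$ in $y$, and it satisfies the local equations. For each polynomial $\psi(y)$ of degree at most $\Delta-(c+1)D$, define $u\in\mathcal N$ by
$$u_y(f)=\psi(y)\,f(X^z(y)),\qquad f\in\mathcal F.$$
The map $\psi\mapsto u$ is linear and injective. Its image $\mathcal N_z$ therefore satisfies
$$\frac{\dim\mathcal N_z}{\dim\mathcal N}=\frac1\mu\prod_{i=1}^{2rL}\Big(1-\frac{(c+1)D}{\Delta+i}\Big)\ge\frac1{2\mu}.$$
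Let $U_z\subset V$ be the annihilator of $\mathcal N_z$. Every $u\in\mathcal N_z$ satisfies (T1). It satisfies (T2) if
$$\langle a,G^z(p)\rangle=0, \tag{3.4}$$
because the line $(p-\tau v,v)$ reaches $p$ at parameter $\tau$. So (3.4) implies $S_\omega\subseteq U_z$.

It remains to bound the coefficients of (3.4) as a linear form in $z$. The norm $\|\sum n_i\theta^i\|=\sum|n_i|2^{i/L}$ on $A$ is submultiplicative and dominates every coordinate. The entries of $p$ have norm at most $2qL$. So the coefficients are integers of absolute value at most
$$B=mL\cdot R\cdot2^{\rho^5}(2qL)^D.$$
For large $N$ we have $4\cdot2^\rho B\le R^2=K$. Take $U=U_z$, with $z$ from Lemma 3.2 and $M=2^\rho$. □

We now work toward (N). Reduction modulo $q$ identifies the possible points $p$ with $\mathbb F^r$. Put $\delta_0=R^{-c-1}$.

**LEMMA 3.6.** *Suppose that a nonzero $u\in\mathcal N$ passes more than a $2\delta_0$ fraction of $\Omega$. Then there is a set of* good *points $p\in\mathbb F^r$, each with an $\mathbb F_q$-subspace $\Lambda_p\subseteq\mathbb F^m$ of dimension at most $c$, such that at least half of the lines $\ell\subset\mathbb F^r$ have the following properties.*

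1. *At least a $\delta_0/2$ fraction of the points of $\ell$ are good.*
2. *Let $\Lambda_\ell$ be the $\mathbb F_q$-space of $m$-tuples of polynomials of degree at most $D$ on $\ell$ whose value at each good $p\in\ell$ lies in $\Lambda_p$. Then $\dim\Lambda_\ell\le c$.*
3. *For some parametrization $y$ of $\ell$, the local equations have a nonzero root in $\Lambda_\ell\otimes\overline{\mathbb F}_q$.*

PROOF. Condition (T1) holds, since $u$ passes some $\omega$. Call $p$ good if $u$ passes $(p,a)$ for more than a $\delta_0$ fraction of the $a$. More than a $\delta_0$ fraction of the points are good.

Condition (T2) is linear in $a$. For a good $p$, it defines a rational subspace of codimension at most $c$, by $(*)$. The integer points of this subspace form a direct summand of $\mathbb Z^{mL}$, so their image modulo $q$ also has codimension at most $c$. Let $\Lambda_p\subseteq\mathbb F_q^{mL}=\mathbb F^m$ be the annihilator of that image.

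Scale $u$ so that the coefficients of the polynomials $u_y(h)$, over all monomials $h$, are integers with no common divisor. Then $u$ is nonzero modulo $q$. For integer $a$, conditions (T1) and (T2) are identities between integer polynomials. They therefore hold modulo $q$, for all values of $y$, $v$ and $\tau$ over $\mathbb F$.

Choose $y=(b,v)\in\mathbb F^r\times\mathbb F^r$ uniformly. By the Schwartz–Zippel lemma over $\mathbb F_q$, we have $u_y=0$ with probability at most $\Delta/q\le1/4$. The points $b+\tau v$, $\tau\in\mathbb F$, are uniform and pairwise independent. By Chebyshev's inequality, property 1 fails with probability at most $4/(\delta_0|\mathbb F|)=o(1)$. Also $\Pr[v=0]=o(1)$. So at least half of the lines have property 1 and a parametrization $y$ with $u_y\ne0$. Fix such a line $\ell$ and such a $y$.

Suppose that $\Lambda_\ell$ contains a subspace of dimension $c+1$. Evaluation at a good point of $\ell$ maps it into a space of dimension at most $c$. So every good point of $\ell$ is a root of some nonzero tuple in this subspace. There are at most $q^{c+1}D<\delta_0|\mathbb F|/2$ such roots, contradicting property 1. This proves property 2.

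The space $\Lambda_\ell$ is defined by the linear forms $\langle a,g(\tau)\rangle$, where $p=b+\tau v$ is good and $a$ annihilates $\Lambda_p$. Consider the ideal generated by these forms and the local equations at $y$. By (T1) and (T2), the nonzero functional $u_y$ vanishes on its part of degree $c+1$. Lemma 3.1 now gives property 3. □

The last ingredient is the list-decoding form of the low-degree test of Arora and Sudan [1]; see also [9].

**THEOREM 3.7** ([1]). *There is an absolute constant $c_0$ such that the following holds whenever $0<\sigma<1/2$ and $|\mathbb F|\ge(rD/\sigma)^{c_0}$. Let $f:\mathbb F^r\to\mathbb F$ be a function, and let each line $\ell$ be given a polynomial $f_\ell$ of degree at most $D$. Then there is a list of at most $\sigma^{-c_0}$ polynomials on $\mathbb F^r$, of degree at most $D$, such that for a random line $\ell$ and a random $p\in\ell$,*
$$\Pr\big[f_\ell(p)=f(p),\text{ and no polynomial in the list takes this value at }p\big]\le\sigma.$$

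We can now complete the proof of Theorem 2.2.

PROOF. By Lemmas 3.3 and 3.5, only (N) for gadget (b) remains. If it fails, then $\varphi$ is unsatisfiable and some nonzero $u$ passes more than a $K^{-C}\ge2\delta_0$ fraction of $\Omega$. Call the lines given by Lemma 3.6 *good*. We will build a nonzero solution of the system of Lemma 3.4.

*Tables.* For each good line choose a basis of $\Lambda_\ell$, and pad it with zeros to length $c$. This assigns $cm$ polynomials to the line. Assign zeros to all other lines. To each good point assign a uniformly random element of $(\Lambda_p)^c$, and assign zero to all other points.

Choose a random line and a random point on it. With probability at least
$$\sigma_0=\tfrac14\,\delta_0\,q^{-c^2}=2^{-O(\rho^6)},$$
the line is good and all its $cm$ polynomials agree with the values assigned to the point. Fix an assignment to the points for which this bound holds.

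*Decoding.* Apply Theorem 3.7 to each of the $cm$ components, with $\sigma=\sigma_0/(4cm)$. Its hypothesis holds because $|\mathbb F|\ge2^{\rho^{10}}$. We obtain $cm$ lists, each of size $2^{O(\rho^6)}$. Their exceptional events have total probability at most $\sigma_0/4$.

It may also happen that a line polynomial agrees with a member of its list at the chosen point but not on the whole line. This has probability at most $cm\,\sigma^{-c_0}D/|\mathbb F|\le\sigma_0/4$. So at least a $\sigma_0/2$ fraction of all lines are good and have each of their $cm$ polynomials equal to the restriction of a list member.

Classify these lines by three pieces of data:

- the $cm$ list members;
- the dimension $c'\le c$ of $\Lambda_\ell$;
- the $\mathbb F_q$-span of the local equations from property 3, written as polynomials in the $c'$ coordinates of the chosen basis of $\Lambda_\ell$.

There are $2^{O(\rho^6m)}=2^{O(\rho^9)}$ choices for the first item, and at most $(c+1)q^{(c+1)^4}$ for the other two. So one class $\mathcal L$ contains a $2^{-O(\rho^9)}$ fraction of all lines.

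For this class there are $m$-tuples $G^1,\dots,G^{c'}$ of polynomials on $\mathbb F^r$, of degree at most $D$, that restrict to the chosen basis of $\Lambda_\ell$ on every $\ell\in\mathcal L$. The local equations have the same roots in basis coordinates throughout $\mathcal L$. By property 3, some nonzero $\lambda\in\overline{\mathbb F}_q^{\,c'}$ is a root for all of these lines.

*A global solution.* Put $G=\sum_i\lambda_iG^i$. Its coefficients lie in $\mathbb F\otimes_{\mathbb F_q}\overline{\mathbb F}_q$, which is a product of $L$ copies of $\overline{\mathbb F}_q$. The tuple $G$ is nonzero, because the $G^i$ are independent over $\mathbb F_q$. Project onto a factor in which $G$ stays nonzero. This projection embeds $\mathbb F$ in $\overline{\mathbb F}_q$ and preserves the equations, whose coefficients are integers.

We now have a nonzero tuple $G$ over $\overline{\mathbb F}_q$ that satisfies the restricted system on every line of $\mathcal L$. Consider the polynomials
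$$\Phi(x,G(x))\qquad\text{and}\qquad\sum_iv_i\big(\partial_iG_l(x)-G_{l_i}(x)\big),$$
one for each algebraic or gradient equation. They vanish at every pair $(x,v)\in\mathbb F^{2r}$ that defines a line of $\mathcal L$. They have degree at most $3D$, and the fraction of such pairs is $2^{-O(\rho^9)}>3D/|\mathbb F|$. By the Schwartz–Zippel lemma they vanish identically.

Thus $G$ is a nonzero solution of degree at most $D$ in characteristic $q>D$. This contradicts Lemma 3.4(2), and proves (N). □
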